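# Selective Sampling without the Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel-based selective sampling when an adaptive adversary chooses instances of norm at most one and the conditional mean of each label is linear in feature space. Known efficient algorithms pay for the log-determinant of the Gram matrix. In the worst case over kernels this gives regret of order $\sqrt T$, even with a constant margin, and no useful query bound.

We give a polynomial-time sampler whose only inputs are the horizon $T$, a label budget $N\le T$, and a confidence level. If the target $u$ has margin $\gamma$, its regret is $\tilde O\big((1+\|u\|^2)\gamma^{-3}\,T/N\big)$ in any dimension. If $\|u\|\le1$ and the low noise condition holds with exponent $\alpha$, its regret is $\tilde O\big(T^{3/(4+\alpha)}+TN^{-(1+\alpha)/4}+T/N\big)$. We prove that this rate is minimax optimal over bounded kernels, up to logarithmic factors.

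The main tool is a deterministic forecaster whose $\varepsilon$-insensitive estimation error is controlled by the Kolmogorov widths of the instances and depends on $T$ only through logarithms. For targets of norm at most $1/2$ and long enough horizons, this bound is optimal up to logarithmic factors for each kernel separately.

## 1. Introduction

A selective sampler classifies a stream of instances and sees only the labels it asks for. It is judged by its regret against the Bayes classifier and by the number of its queries. A standard way to obtain guarantees on adversarial streams is to assume that the conditional mean of the label lies in a reproducing kernel Hilbert space (RKHS), and to estimate it by regularized least squares (RLS). This is the approach of BBQ (Cesa-Bianchi et al., 2009) and DGS (Dekel et al., 2012).

Orabona & Cesa-Bianchi (2011) observed that this assumption is mild when the kernel is rich, and extended both algorithms to targets of unknown norm. Their work also showed what goes wrong with rich kernels. The bounds contain the log-determinant of the Gram matrix of the queried instances, and the query bound of DGS contains its square, which grew superlinearly in their experiment with a Gaussian kernel. Moreover, their version of DGS pays exponentially for the unknown norm, while BBQ must be tuned to the noise exponent.

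Later bounds keep the determinant or a quantity of the same kind. Wang et al. (2021) handle the norm by model selection, given information on the noise exponent, and their bounds contain a log-determinant. Sekhari et al. (2023) bound the regret through the square loss regret of an online regression oracle, and the queries through its product with the eluder dimension. For the unit ball of an infinite-dimensional space, the first quantity has order $\sqrt T$ and the second is infinite.

When every label is observed and there is a margin $\gamma$, the expert construction of Ben-David et al. (2009) gives logarithmic regret, but it enumerates about $T^{\|u\|^2/\gamma^2}$ experts. One might suspect that efficient algorithms cannot do as well. Under the related model of random classification noise, Diakonikolas et al. (2023) give statistical query evidence of a quadratic gap in sample complexity.

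In this work we show that under linear noise the determinant can be removed in polynomial time, against an adversary who sees the entire past. For instances of norm at most one and a known horizon $T$, we prove the following.

1. A deterministic polynomial-time forecaster estimates the conditional means $\Delta_t=u^\top x_t$, for any unknown $u$ with $\|u\|\le T$, so that with high probability
$$\sum_{t=1}^T\big(|\widehat\Delta_t-\Delta_t|-\varepsilon\big)_+^2=\tilde O\Big(1+\min_{k\ge0}\big(k+\|u\|^2\omega_k^2/\varepsilon^2\big)\Big)\qquad\text{for all }\varepsilon>0 .$$
Here $\omega_k\le1$ is the Kolmogorov $k$-width of the instances. In particular, the fourth powers of the errors sum to $\tilde O(1+\|u\|^2)$ in any Hilbert space. Deviations from linearity enter additively (Theorem 1).

2. This bound is optimal up to logarithmic factors for every set of instances, hence for every bounded kernel, when the targets range over a ball of radius at most $1/2$ and $T$ is large enough (Theorem 3).

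3. A simple query rule turns the forecaster into a sampler that never exceeds a given budget $N$. It needs no knowledge of the norm, the widths, or the margins (Theorem 2). With margin $\gamma$ and $N=T$, its regret is $\tilde O((1+\|u\|^2)/\gamma^3)$. The best dimension-free bound we know of for earlier polynomial-time algorithms grows as $\sqrt T$.

4. For $\|u\|\le1$, the sampler is minimax optimal over bounded kernels, up to logarithmic factors, for every budget and every noise exponent. For positive exponents, samplers whose queries ignore the labels, such as BBQ, are not (Theorem 4).

Several ingredients are borrowed. Our forecaster uses the selection rule of BBQ as a preconditioner. Its confidence constraints use a preconditioned form of the decorrelating weights of Deshpande et al. (2018), who also noted that these weights amount to running a gradient method backwards in time. We control their bias by the energy argument of Hassibi et al. (1996). Estimation under finitely many linear confidence constraints is in the spirit of Juditsky & Nemirovski (2020). Decorrelation certifies estimates only on past instances. The main step here is to turn such certificates into online predictions at a logarithmic cost, which we do by a dyadic argument in the style of the Rademacher–Menshov inequality.

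## 2. Preliminaries

Instances belong to the unit ball of a real Hilbert space $\mathcal H$, for example the RKHS of a kernel bounded by one. We write $u^\top x$ for the inner product, $\|v\|_A^2=v^\top Av$, and $\{\cdot\}$ for the indicator of an event. All determinants $|\cdot|$ are of finite-rank perturbations of the identity. The function $\mathrm{clip}$ is the projection of $\mathbb R$ onto $[-1,1]$.

At each step $t=1,\dots,T$ the adversary chooses $x_t$ and the law of the label $y_t\in\{-1,+1\}$. It knows all earlier predictions, queries and labels, including the unqueried ones. The learner sees $x_t$, predicts $\mathrm{sgn}(\widehat\Delta_t)$ with $\mathrm{sgn}(0)=+1$, and picks $Z_t\in\{0,1\}$, possibly at random. Then $y_t$ is drawn, and it is revealed if $Z_t=1$.

Let $\mathcal F_t$ be generated by everything that precedes the draw of $y_t$. Put $\Delta_t=\mathbb E[y_t\mid\mathcal F_t]$ and $\xi_t=y_t-\Delta_t$. The regret, which sums the conditional excess mistake probabilities, and the number of small margins are
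$$R_T=\sum_{t=1}^T|\Delta_t|\,\big\{\mathrm{sgn}(\widehat\Delta_t)\Delta_t<0\big\},\qquad T_\varepsilon=\sum_{t=1}^T\{|\Delta_t|<\varepsilon\}.$$
A sampler has *budget* $N$ if it never makes more than $N$ queries. A *forecaster* sees all labels, which may then take any value in $[-1,1]$. We evaluate it by
$$\Lambda(\varepsilon)=\sum_{t=1}^T\big(|\widehat\Delta_t-\Delta_t|-\varepsilon\big)_+^2 .$$

Fix a nonrandom $u\in\mathcal H$, unknown to the learner, and let $M=\sum_t(\Delta_t-u^\top x_t)^2$. The linear noise model is the case $M=0$.

The Kolmogorov width $\omega_k(\mathcal X)$ of a set $\mathcal X$ is the infimum of $\sup_{x\in\mathcal X}\mathrm{dist}(x,E)$ over subspaces $E$ of dimension at most $k$. We write $\omega_k$ for the width of $\{x_1,\dots,x_T\}$, where the infimum is attained. Our complexity measure is
$$D(\varepsilon)=1+M+\min_{k\ge0}\Big(k+\frac{\|u\|^2\omega_k^2}{\varepsilon^2}\Big).$$
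It is nonincreasing and satisfies $D(c\varepsilon)\le D(\varepsilon)/c^2$ for $0<c\le1$. Taking $k=0$ gives
$$D(\varepsilon)\le1+M+\|u\|^2/\varepsilon^2.\tag{1}$$

Throughout, $T\ge2$, $0<\delta\le1/2$, $L=\ln(T/\delta)$ and $J=\lceil\log_2(T+1)\rceil$. We set $\ell=\lceil C_0L\rceil$ for a large enough absolute constant $C_0$. The letter $C$ denotes absolute constants that may change from line to line, and $\tilde O$ hides powers of $L$.

**Lemma 1.** *Let $g_t$ be $\mathcal F_t$-measurable for each $t$.*

1. *If $\sum_tg_t^2\le v$ always, then with probability at least $1-2e^{-\ell}$ we have $|\sum_{t\le n}g_t\xi_t|\le\sqrt{2v\ell}$ for all $n$.*
2. *With probability at least $1-e^{-\ell}$ we have $\sum_tg_t\xi_t\le\frac14\sum_tg_t^2+2\ell$.*

*Proof.* By Hoeffding's lemma, $\exp\sum_{t\le n}(\beta g_t\xi_t-\beta^2g_t^2/2)$ is a supermartingale. Apply Ville's inequality with $\beta=\pm\sqrt{2\ell/v}$ and with $\beta=1/2$. □

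The next lemma is the standard regret bound for RLS; see also Cesa-Bianchi & Lugosi (2006, Theorem 11.8). Clipping can only reduce its left-hand side.

**Lemma 2.** *(Vovk, 2001; Azoury & Warmuth, 2001) Let $Q$ be any set of steps, let $\lambda>0$, and let $A_t=\lambda I+\sum_{s\in Q,\,s\le t}x_sx_s^\top$. For $t\in Q$ let $\widehat\Delta_t=\mathrm{clip}\big(x_t^\top A_t^{-1}\sum_{s\in Q,\,s<t}y_sx_s\big)$. Then, for all labels in $[-1,1]$,*
$$\sum_{t\in Q}(\widehat\Delta_t-y_t)^2\le\sum_{t\in Q}(u^\top x_t-y_t)^2+\lambda\|u\|^2+\ln|A_T/\lambda| .$$

We choose $Q$ by the rule of BBQ with a constant threshold. With the right regularization, the determinant of the selected instances is then small. The projection step in the proof is familiar from bounds on information gain (Vakili et al., 2021).

**Lemma 3.** *Let $0<\rho\le1$, and let $t\in Q$ if and only if $x_t^\top A_{t-1}^{-1}x_t>\rho$. If $\lambda\ge4\omega_k^2/\rho$, then $\ln|A_T/\lambda|\le2k\ln(1+T/\lambda)$.*

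*Proof.* By the rank-one update formula,
$$\ln|A_T/\lambda|=\sum_{t\in Q}\ln\big(1+x_t^\top A_{t-1}^{-1}x_t\big)\ge|Q|\rho/2 .$$
Let $E$ attain $\omega_k$. By Fischer's inequality, the determinant is at most the product of the determinants of its diagonal blocks on $E$ and $E^\perp$. Using $\ln|I+B|\le\mathrm{tr}\,B$ on the second block,
$$\ln|A_T/\lambda|\le k\ln(1+T/\lambda)+|Q|\omega_k^2/\lambda\le k\ln(1+T/\lambda)+\tfrac12\ln|A_T/\lambda| .\qquad\square$$

## 3. A forecaster for adaptive instances

Heavy regularization makes the variance of RLS small on every instance fixed in advance. It does not protect against an adaptive adversary. Let $u=0$, present orthonormal vectors $e_1,\dots,e_n$, and then present $n^{-1/2}\sum_iy_ie_i$. The ridge estimate built from the first $n$ examples takes the value $\sqrt n/(1+\lambda)$ there, while the true mean is zero. More generally, the determinant cannot be removed from RLS confidence intervals under adaptive designs (Lattimore, 2023; Hu & Simchi-Levi, 2026).

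We therefore test a hypothesis at $x_s$ using only labels that arrive *after* step $s$. Let $Q$ and $A_t$ be as in Lemma 3. For $s<t$ define
$$z_{s,s}=x_s,\qquad c_{s,t}=x_t^\top A_t^{-1}z_{s,t-1},\qquad z_{s,t}=z_{s,t-1}-c_{s,t}x_t .\tag{2}$$
The weight $c_{s,t}$ is $\mathcal F_t$-measurable. We view $\sum_{t>s}c_{s,t}y_t$ as an estimate of $\Delta_s$. The following lemma bounds the variance of each such estimate and the total squared bias of all of them.

**Lemma 4.** *The following hold on every sequence of instances.*

1. *If $s\notin Q$, then $\sum_{t>s}c_{s,t}^2\le\rho$.*
2. *For all $n\le T$, $v\in\mathcal H$ and $\mu\in\mathbb R^T$,*
$$\sum_{s=1}^n\Big(v^\top x_s-\sum_{t=s+1}^nc_{s,t}(v^\top x_t+\mu_t)\Big)^2\le\|v\|_{A_n}^2+\|\mu\|^2 .$$

*Proof.* Let $r_t=x_t^\top A_t^{-1}x_t$. We have $r_t\le\rho$ when $t\notin Q$. When $t\in Q$ we have $r_t\le1$, because $A_t\succeq x_tx_t^\top$. Since $A_t\succeq A_{t-1}$,
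$$\|z_{s,t}\|^2_{A_t^{-1}}=\|z_{s,t-1}\|^2_{A_t^{-1}}-(2-r_t)c_{s,t}^2\le\|z_{s,t-1}\|^2_{A_{t-1}^{-1}}-c_{s,t}^2 .$$
Summing over $t$ gives $\sum_{t>s}c_{s,t}^2\le r_s$, which proves part 1.

For part 2 we go backwards in time. Set $v_n=v$ and, for $t=n,\dots,1$,
$$b_t=v_t^\top x_t,\qquad v_{t-1}=v_t-(b_t+\mu_t)A_t^{-1}x_t .$$
By (2), $v_{t-1}^\top z_{s,t-1}=v_t^\top z_{s,t}-\mu_tc_{s,t}$ for $t>s$. Telescoping,
$$b_s=v^\top z_{s,n}-\sum_{t=s+1}^n\mu_tc_{s,t}=v^\top x_s-\sum_{t=s+1}^nc_{s,t}(v^\top x_t+\mu_t).$$
So the sum to be bounded is $\sum_sb_s^2$. Finally,
$$\|v_{t-1}\|^2_{A_{t-1}}\le\|v_{t-1}\|^2_{A_t}=\|v_t\|^2_{A_t}-2b_t(b_t+\mu_t)+r_t(b_t+\mu_t)^2\le\|v_t\|^2_{A_t}-b_t^2+\mu_t^2 .$$
Summing over $t$ concludes the proof. □

Algorithm 1 keeps the hypotheses that pass all these tests. A hypothesis is a pair $\theta=(w,m)\in\mathcal H\times\mathbb R^T$, where $m$ absorbs deviations from linearity. Let $\mathcal C_t$ be the set of pairs such that
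$$\Big|\sum_{i=s+1}^nc_{s,i}\big(y_i-w^\top x_i-m_i\big)\Big|\le\tau\qquad\text{for all }s<n<t\text{ with }s\notin Q .\tag{3}$$
Let
$$F_t(w,m)=\lambda\|w\|^2+\|m\|^2+\sum_{s\in Q,\,s<t}\big(\widehat\Delta_s-w^\top x_s\big)^2 .$$
The set $\mathcal C_t$ is closed and convex. It is nonempty, since we may take $w=0$ and $m_i=y_i$ for $i<t$. Hence $F_t$ has a unique minimizer on it.

> **Algorithm 1** The base forecaster
>
> **Parameters:** $\lambda>0$ and $0<\tau\le1$
> **Initialization:** $\rho=\tau^2/(2\ell)$, $A_0=\lambda I$, $Q=\emptyset$
>
> **for** each step $t=1,\dots,T$ **do**
> 1. Observe $x_t$.
> 2. **If** $x_t^\top A_{t-1}^{-1}x_t>\rho$, add $t$ to $Q$, set $A_t=A_{t-1}+x_tx_t^\top$, and output $\widehat\Delta_t$ as in Lemma 2.
> 3. **Else** set $A_t=A_{t-1}$, find the minimizer $\theta_t$ of $F_t$ over $\mathcal C_t$, and output $\widehat\Delta_t=\mathrm{clip}(w_t^\top x_t)$, where $w_t$ is the first component of $\theta_t$.
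> 4. Observe $y_t$.

**Lemma 5.** *With probability at least $1-(2T+2)e^{-\ell}$, Algorithm 1 satisfies*
$$\Lambda(2J\tau)\le CJ^2\big(\lambda\|u\|^2+M+\ln|A_T/\lambda|+\ell\big).$$

*Proof.* Let $\theta^*=(u,m^*)$, where $m_t^*=\Delta_t-u^\top x_t$.

*The target is feasible.* At $\theta^*$, the sum in (3) equals $\sum_{i=s+1}^nc_{s,i}\xi_i$. For each $s$, apply Lemma 1(1) with $g_i=\{s\notin Q\}\,c_{s,i}$ for $i>s$ and $g_i=0$ otherwise. By Lemma 4(1) we may take $v=\rho$, and $\sqrt{2\rho\ell}=\tau$. Thus, with probability at least $1-2Te^{-\ell}$, the pair $\theta^*$ lies in every $\mathcal C_t$.

*Steps in $Q$.* Let $S=\sum_{t\in Q}(\widehat\Delta_t-\Delta_t)^2$. Substituting $y_t=\Delta_t+\xi_t$ in Lemma 2 gives
$$S\le M+\lambda\|u\|^2+\ln|A_T/\lambda|+2\sum_{t\in Q}(\widehat\Delta_t-\Delta_t)\xi_t+2\sum_{t\in Q}m_t^*\xi_t .$$
By Lemma 1(2), with probability at least $1-2e^{-\ell}$ the last two terms add up to at most $S/2+M/2+8\ell$. Therefore
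$$S\le3M+2\lambda\|u\|^2+2\ln|A_T/\lambda|+16\ell .\tag{4}$$
Also, the value $\Phi^*=F_{T+1}(\theta^*)$ satisfies
$$\Phi^*\le\lambda\|u\|^2+3M+2S .\tag{5}$$
The rest of the proof is deterministic, on the intersection of these events.

*Comparing two iterates.* Let $\theta_t$ minimize $F_t$ over $\mathcal C_t$ for every $t\le T$, including $t\in Q$, and let $\Phi_t=F_t(\theta_t)$. For $t>T$ put $\theta_t=\theta^*$ and $\Phi_t=\Phi^*$.

Take $i\le T$ and $j>i$, and write $(v,\mu)=\theta_j-\theta_i$. The sets $\mathcal C_t$ shrink and the functions $F_t$ grow with $t$. Hence $\theta_j\in\mathcal C_i$ and $F_i(\theta_j)\le\Phi_j$. Expanding the quadratic $F_i$ around its constrained minimizer gives
$$\|v\|^2_{A_{i-1}}+\|\mu\|^2\le F_i(\theta_j)-F_i(\theta_i)\le\Phi_j-\Phi_i .\tag{6}$$
In particular, $\Phi_t$ is nondecreasing.

Both iterates satisfy (3) with $n=i-1$. So for every $s<i$ with $s\notin Q$,
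$$\Big|\sum_{t=s+1}^{i-1}c_{s,t}(v^\top x_t+\mu_t)\Big|\le2\tau ,$$
where the sum is empty if $s=i-1$. By Lemma 4(2) and (6), the sum of $(|v^\top x_s|-2\tau)_+^2$ over these $s$ is at most $\Phi_j-\Phi_i$. If $i\notin Q$, then the Cauchy–Schwarz inequality also gives $(v^\top x_i)^2\le\rho\|v\|^2_{A_{i-1}}$. Altogether,
$$\sum_{s\le i,\ s\notin Q}\big(|(w_j-w_i)^\top x_s|-2\tau\big)_+^2\le2(\Phi_j-\Phi_i).\tag{7}$$

*Chaining over time.* Inequality (7) covers only instances seen by the time of the earlier iterate. We connect $w_t$ to $u$ by $J$ jumps, each starting at time $t$ or later.

For $l=0,\dots,J$ let $t(l)=2^l\lceil t/2^l\rceil$. Then $t(0)=t$, and $w_{t(J)}=u$ because $t(J)=2^J>T$. For $l<J$ define
$$g_{l,t}=\big(|(w_{t(l+1)}-w_{t(l)})^\top x_t|-2\tau\big)_+ .$$
This vanishes unless $t(l)$ is an odd multiple $i\le T$ of $2^l$. In that case $t\le i$ and $t(l+1)=i+2^l$. For fixed $l$, the intervals $[i,i+2^l]$ are disjoint. Grouping the steps by $i$ and applying (7), we get
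$$\sum_{t\notin Q}g_{l,t}^2\le2\sum_i(\Phi_{i+2^l}-\Phi_i)\le2\Phi^* .$$
For $t\notin Q$, clipping does not increase the error, so
$$\big(|\widehat\Delta_t-\Delta_t|-2J\tau\big)_+\le|m_t^*|+\sum_{l<J}g_{l,t}.$$
By the Cauchy–Schwarz inequality, $\Lambda(2J\tau)\le S+(J+1)(M+2J\Phi^*)$. Now use (4) and (5). □

## 4. A parameter-free forecaster

The best $\lambda$ and $\tau$ depend on the widths and on $\varepsilon$, so we run several copies of Algorithm 1. Aggregating them under the square loss would not suffice, because many small errors can outweigh the few large ones that $\Lambda$ counts. We use instead an online form of selection by pairwise tests (Birgé, 2006), with a separate test for each scale of disagreement.

Let $p_t^1,\dots,p_t^K\in[-1,1]$ be the outputs of $K$ forecasters. For a pair $i,j$, put $d_t=|p_t^i-p_t^j|$. Step $t$ has *class* $l\in\{0,\dots,J-1\}$ for this pair if $2^{-l}<d_t\le2^{1-l}$, and class $J$ if $d_t\le2^{1-J}$. Define the score
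$$S_t(i,j)=\sum_s\mathrm{sign}(p_s^i-p_s^j)\Big(y_s-\frac{p_s^i+p_s^j}2\Big),$$
where $\mathrm{sign}(0)=0$ and $s$ ranges over the earlier steps with the same class as $t$.

Say that $j$ *challenges* $i$ at step $t$ if $S_t(i,j)\le0$. Let $\mathrm{rad}_t(i)$ be the largest $|p_t^i-p_t^j|$ over the challengers $j$ of $i$, which include $i$ itself. The *selection rule* outputs $\widehat\Delta_t=p_t^{\hat\imath}$, where $\hat\imath$ minimizes $\mathrm{rad}_t$.

**Lemma 6.** *Let $\Lambda_i$ be the loss of forecaster $i$ and $\Lambda$ that of the selection rule. With probability at least $1-2K^2JTe^{-\ell}$,*
$$\Lambda(9\varepsilon)\le CK\big(\Lambda_i(\varepsilon)+J\ell\big)\qquad\text{for all }i\text{ and all }\varepsilon>0 .$$

*Proof.* The score is antisymmetric, so one of $i$ and $\hat\imath$ challenges the other. Hence
$$|\widehat\Delta_t-p_t^i|\le\max\big(\mathrm{rad}_t(i),\mathrm{rad}_t(\hat\imath)\big)=\mathrm{rad}_t(i).$$
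It follows that
$$\Lambda(9\varepsilon)\le2\Lambda_i(\varepsilon)+2\sum_j\sum_t\{j\text{ challenges }i\text{ at }t\}\big(|p_t^i-p_t^j|-8\varepsilon\big)_+^2 .\tag{8}$$

Apply Lemma 1(1) to each pair, each class $l<J$, and each $n\le T$. With the stated probability, the sum of $\mathrm{sign}(p_s^i-p_s^j)\xi_s$ over the first $n$ steps of a class is always at least $-\sqrt{2n\ell}$.

Fix $j$. Class $J$ contributes at most $T(2/T)^2\le2$ to the inner sum in (8). A class $l<J$ with $\eta=2^{-l}<4\varepsilon$ contributes nothing.

Consider a class with $\eta\ge4\varepsilon$. Let $g_s=(|p_s^i-\Delta_s|-\varepsilon)_+$, and let $W$ be the sum of $g_s^2$ over the class. Each term of the score has conditional mean at least
$$d_s/2-|p_s^i-\Delta_s|\ge\eta/4-g_s .$$
So after $n$ steps of the class the score is at least $n\eta/4-\sqrt{nW}-\sqrt{2n\ell}$. This is positive once $n\eta^2>32W+64\ell$. Therefore $j$ challenges $i$ on at most $1+(32W+64\ell)/\eta^2$ steps of the class, and each of them contributes at most $4\eta^2\le4$.

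For fixed $j$, the values $W$ of the different classes add up to at most $\Lambda_i(\varepsilon)$. Summing over classes and over $j$ proves the lemma. □

The *combined forecaster* applies the selection rule to $K=O(\ln^2T)$ copies of Algorithm 1. There is one copy for each pair of powers of two $\tau\in[T^{-7},1]$ and $h\in[T^{-2},1]$. It is run with $\lambda=4h^2/\rho=8\ell h^2/\tau^2$.

**Theorem 1.** *The combined forecaster is deterministic, takes only $T$ and $\delta$ as inputs, and runs in polynomial time given the inner products of the instances. For every adaptive adversary and every fixed $u$ with $\|u\|\le T$, with probability at least $1-\delta$,*
$$\sum_{t=1}^T\big(|\widehat\Delta_t-\Delta_t|-\varepsilon\big)_+^2\le CL^7D(\varepsilon)\qquad\text{for all }\varepsilon>0 .$$
*On the same event, $\sum_t(\widehat\Delta_t-\Delta_t)^4\le CL^8(1+M+\|u\|^2)$.*

*Proof.* For $C_0$ large enough, the conclusions of Lemma 5 for all copies and of Lemma 6 hold together with probability at least $1-\delta$.

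Let $T^{-1/2}\le\varepsilon\le2$, and let $k$ attain the minimum in $D(\varepsilon)$. Take the largest power of two $\tau\le\varepsilon/(18J)$. It lies in the grid, since $\tau\ge1/(36T^{3/2})\ge T^{-7}$. Take the smallest grid value $h\ge\omega_k$, so that $h\le2\max(\omega_k,T^{-2})$. For this copy, Lemma 3 and $\lambda\ge T^{-4}$ give $\ln|A_T/\lambda|\le CkL$. Moreover,
$$\lambda\|u\|^2\le CL^3\,\frac{\|u\|^2(\omega_k^2+T^{-4})}{\varepsilon^2}\le CL^3\Big(\frac{\|u\|^2\omega_k^2}{\varepsilon^2}+1\Big).$$
Since $2J\tau\le\varepsilon/9$, Lemma 5 bounds the loss of this copy at level $\varepsilon/9$ by $CL^5D(\varepsilon)$. Lemma 6 then gives $\Lambda(\varepsilon)\le CL^7D(\varepsilon)$.

For $\varepsilon>2$ the loss is zero. For $\varepsilon<T^{-1/2}$, use $\Lambda(\varepsilon)\le2\Lambda(T^{-1/2})+2$ and the monotonicity of $D$.

The sum of fourth powers equals $12\int_0^2\varepsilon\Lambda(\varepsilon)\,d\varepsilon$. Below $T^{-1/2}$ use $\Lambda\le4T$. Above it, use the first claim and (1).

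As for the running time, $w_t$ lies in the span of $x_1,\dots,x_{t-1}$. The numbers $x_t^\top A_t^{-1}x_s$ are obtained from the Gram matrix by the Woodbury identity. The weights (2) solve triangular linear systems in these numbers. Thus each copy solves, at each step, at most one convex quadratic program with $O(T)$ variables and $O(T^2)$ linear constraints. For rational inputs this takes polynomial time (Kozlov et al., 1979). □

By (4), if plain RLS is added to the pool, then $D(\varepsilon)$ may be replaced by $1+M+\|u\|^2+\ln|I+\sum_tx_tx_t^\top|$ whenever this is smaller. So only logarithmic factors are lost on streams where the determinant is small.

## 5. A selective sampler with a label budget

Algorithm 2 queries at random with a probability that depends on the estimated margin, an idea that goes back to Cesa-Bianchi et al. (2006). It groups the steps into dyadic bands of $|\widehat\Delta_t|$ and gives each band the same share of the budget.

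> **Algorithm 2** The budgeted selective sampler
>
> **Parameters:** horizon $T$, budget $1\le N\le T$, confidence $\delta$
> **Initialization:** $\nu=N/\big(4(J+1)(1+\ln T)\big)$
>
> **for** each step $t=1,\dots,T$ **do**
> 1. Observe $x_t$. Let $\widehat\Delta_t$ be what the combined forecaster would output on $x_t$, and predict $\mathrm{sgn}(\widehat\Delta_t)$.
> 2. Let $b_t$ be the least of $2^{-J},\dots,\frac12,1$ that is at least $|\widehat\Delta_t|$. Let $n_t$ be the number of $s\le t$ with $b_s=b_t$.
> 3. Set $q_t=\min(1,\nu/n_t)$, or $q_t=0$ if $N$ queries have been made.
> 4. With probability $q_t$, query $y_t$ and pass $(x_t,y_t)$ to the forecaster. Otherwise pass $(0,0)$.

**Theorem 2.** *Algorithm 2 has budget $N$ and runs in polynomial time. For every adaptive adversary and every fixed $u$ with $\|u\|\le T$, with probability at least $1-3\delta$,*
$$R_T\le\inf_{0<\varepsilon\le1}\left(\varepsilon T_\varepsilon+CL^{10}\Big(\frac{D(\varepsilon)}\varepsilon+\frac1N\sup_{\varepsilon\le\eta\le2}\frac{D(\eta)\,T_{2\eta}}\eta\Big)\right).$$

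*Proof.* If $N<2L$, then the term with $\eta=2$ already exceeds $T$. So assume $N\ge2L$.

*The budget is not exhausted.* Each band contributes at most $\nu(1+\ln T)$ to $\sum_tq_t$, so $\sum_tq_t\le N/4$. The process $\exp\sum_{t\le n}(Z_t-2q_t)$ is a supermartingale. Hence, with probability at least $1-\delta$, we have $\sum_tZ_t\le N/2+\ln(1/\delta)<N$. On this event $q_t=\min(1,\nu/n_t)$ for all $t$.

*From queried steps to all steps.* Let $e_t=|\widehat\Delta_t-\Delta_t|$. The forecaster runs on the adaptive stream $(Z_tx_t,Z_ty_t)$, whose widths and mismatch $M$ are at most those of the original stream. By Theorem 1, with probability at least $1-\delta$,
$$\sum_tZ_t(e_t-\varepsilon)_+^2\le CL^7D(\varepsilon)\qquad\text{for all }\varepsilon>0 .$$
Fix a power of two $\eta\in[2^{-J},2]$ and let $f_t=e_t^2\,\{e_t\ge\eta/2\}$. Then $f_t\le4(e_t-\eta/4)_+^2$. Also, $f_t\in[0,4]$ is determined before $Z_t$ is drawn, so $\exp\sum_{t\le n}(q_tf_t/8-Z_tf_t/4)$ is a supermartingale. Thus, with probability at least $1-\delta$, all such $\eta$ satisfy
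$$\sum_tq_tf_t\le2\sum_tZ_tf_t+8\ln\frac{J+2}\delta\le\Gamma(\eta),\qquad\text{where }\Gamma(\eta)=CL^7D(\eta).\tag{9}$$

*Regret at one scale.* On a step that incurs regret, $e_t=|\widehat\Delta_t|+|\Delta_t|$. Let $R(\eta)$ be the regret incurred on steps with $\eta/2<e_t\le\eta$. We claim that
$$R(\eta)\le\frac{4\Gamma(\eta)}\eta\Big(1+\frac{T_{2\eta}}\nu\Big).\tag{10}$$
These steps have $|\Delta_t|\le\eta$, so $R(\eta)\le\eta T_{2\eta}$. This proves (10) when $\Gamma(\eta)>\nu\eta^2/2$.

Otherwise, let $U$ be the set of steps with $|\widehat\Delta_t|\le\eta$, and let $W=\sum_{t\in U}f_t$. A step of $U$ with $|\Delta_t|\ge2\eta$ has $f_t\ge\eta^2$, so $|U|\le T_{2\eta}+W/\eta^2$. The set $U$ is a union of bands, so $1/q_t\le1+|U|/\nu$ for $t\in U$. By (9),
$$W\le\Gamma(\eta)\Big(1+\frac{|U|}\nu\Big)\le\Gamma(\eta)\Big(1+\frac{T_{2\eta}}\nu\Big)+\frac W2 .$$
Each step counted in $R(\eta)$ lies in $U$ and costs at most $e_t\le2f_t/\eta$. Hence $R(\eta)\le2W/\eta$, and (10) follows.

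*Summing over scales.* Steps with $|\Delta_t|<\varepsilon$ cost at most $\varepsilon T_\varepsilon$ in total. Steps with $e_t\le2^{-J}$ cost at most $1$ in total. Every other step that incurs regret is counted in $R(\eta)$ for one of at most $J+2$ values $\eta\in[\varepsilon,2]$. To conclude, use $\nu\ge N/(CL^2)$ and $D(\eta)/\eta\le D(\varepsilon)/\varepsilon$. □

Suppose that $M=0$ and $|\Delta_t|\ge\gamma$ for all $t$. Taking $\varepsilon=\gamma$ and using (1) gives
$$R_T\le CL^{10}\,\frac{1+\|u\|^2}{\gamma^3}\cdot\frac TN .$$
This holds trivially when $\|u\|>T$ as well. No determinant appears, and the unknown norm enters quadratically.

We now turn to the low noise condition. For $0<p\le2$ and $\alpha\ge0$, let $\mathcal P(p,\alpha)$ be the class of adversaries for which, almost surely, $M=0$ for some fixed $u$ with $\|u\|\le1$, and
$$\omega_k\le(k+1)^{1/2-1/p}\ \text{ for all }k,\qquad T_\varepsilon\le(4\varepsilon)^\alpha\,T\ \text{ for all }\varepsilon>0 .$$
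For $p=2$ the condition on the widths is vacuous, so $\mathcal P(2,\alpha)$ covers all kernels bounded by one.

**Corollary 1.** *On $\mathcal P(p,\alpha)$, with probability at least $1-3\delta$, Algorithm 2 satisfies*
$$R_T\le C_\alpha L^{10}\Big(T^{\frac{1+p}{2+p+\alpha}}+TN^{-\frac{1+\alpha}{2+p}}+\frac TN\Big),$$
*where $C_\alpha$ depends only on $\alpha$.*

*Proof.* Taking $k+1=\lceil\eta^{-p}\rceil$ shows that $D(\eta)\le6\eta^{-p}$ for $\eta\le2$. So the supremum in Theorem 2 is at most $C_\alpha T(1+\varepsilon^{\alpha-1-p})$. Choose
$$\varepsilon=\max\big(T^{-1/(2+p+\alpha)},\,N^{-1/(2+p)}\big).$$
Then both $\varepsilon^{-1-p}$ and $T\varepsilon^{\alpha-1-p}/N$ are at most $T\varepsilon^{1+\alpha}$. □

With $\delta=1/T$, the same rate holds in expectation.

## 6. Lower bounds

The bounds in this section apply to randomized algorithms with unlimited computation, and use sequences of instances fixed in advance. The constructions are of a standard kind; see Hanneke & Yang (2015) for their counterparts in the active learning of VC classes.

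We use Pinsker's inequality and the following fact. The Kullback–Leibler divergence between two $\pm1$ variables with means $a,b\in[-\frac12,\frac12]$ is at most their $\chi^2$ divergence, which is
$$\frac{(a-b)^2}{1-b^2}\le\frac43(a-b)^2 .\tag{11}$$

We first show that widths are the right complexity measure for forecasting with any given kernel.

**Theorem 3.** *Let $\mathcal X$ be any nonempty subset of the unit ball, let $0<B\le1/2$ and $\varepsilon>0$, and put $D^*=\min_k\big(k+B^2\omega_k(\mathcal X)^2/\varepsilon^2\big)$. Let $T\ge D^*/\varepsilon^2$. For every forecaster there are a sequence in $\mathcal X$ and a target $u$ with $\|u\|\le B$ such that, under linear noise,*
$$\mathbb E\,\Lambda(\varepsilon)\ge(D^*-4)/880 .$$

For comparison, Theorem 1 gives $\Lambda(\varepsilon)\le CL^7(1+D^*)$ for all such targets, even when the instances are chosen adaptively from $\mathcal X$.

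*Proof.* Assume $D^*>4$. Let $m=\lceil(D^*-4)/5\rceil$ and $h=2\varepsilon\sqrt m/B$. We have $\omega_{m-1}(\mathcal X)>h$, since otherwise $D^*\le5m-1<D^*$. So we can pick $z_1,\dots,z_m\in\mathcal X$ in turn, each at distance $h_i>h$ from the span of the previous ones. In particular $h<1$, and so $\varepsilon<1/4$.

Let $e_1,\dots,e_m$ be their Gram–Schmidt orthonormalization. For uniformly random signs $\sigma_i$, set
$$u=\sum_i\sigma_i\frac{2\varepsilon}{h_i}\,e_i .$$
Then $\|u\|\le B$. Present each of $z_1,\dots,z_m$, in this order, for $n=\lceil1/(44\varepsilon^2)\rceil$ consecutive steps. This takes $mn\le D^*/\varepsilon^2$ steps. Fill the remaining steps arbitrarily.

Flipping $\sigma_i$ changes $u^\top z_i$ by $4\varepsilon$ and leaves $u^\top z_j$ unchanged for $j<i$. Consider a step at which $z_i$ is presented. By (11), the two laws of the earlier labels have divergence at most $\frac{64}3(n-1)\varepsilon^2\le\frac12$, and hence total variation distance at most $\frac12$. So, on average over $\sigma$, the error at this step is at least $2\varepsilon$ with probability at least $\frac14$. The average of $\mathbb E\,\Lambda(\varepsilon)$ is therefore at least $mn\varepsilon^2/4\ge m/176$. □

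For samplers we use a form of Assouad's lemma.

**Lemma 7.** *Let $0<\varepsilon\le1/2$ and let $\sigma$ be uniform on $\{-1,+1\}^m$. Suppose that a fixed sequence contains $m$ disjoint blocks of $n$ steps, that $\Delta_t=\sigma_i\varepsilon$ on block $i$, and that the other means do not depend on $\sigma$. If a sampler makes on average at most $m/(12\varepsilon^2)$ queries in the blocks, then its average regret is at least $\varepsilon mn/4$.*

*Proof.* Let $N_i$ be the number of queries in block $i$. Let $V_{\sigma,i}$ be the total variation distance between the laws of the sampler's transcript under $\sigma$ and under $\sigma$ with sign $i$ flipped. The chain rule, (11) and Pinsker's inequality give $V_{\sigma,i}^2\le\frac83\varepsilon^2\,\mathbb E_\sigma N_i$. By Jensen's inequality, the average of $V_{\sigma,i}$ over $\sigma$ and $i$ is at most $\sqrt{2/9}<\frac12$.

At each step of block $i$, the probabilities of predicting the wrong sign under the two laws add up to at least $1-V_{\sigma,i}$. Each wrong sign costs $\varepsilon$. □

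**Theorem 4.** *For all $0<p\le2$ and $\alpha\ge0$ there are $c>0$ and $T_0$ such that the following hold for $T\ge T_0$, $1\le N\le T$, and every sampler with budget $N$, when $\mathcal H$ is infinite-dimensional.*

1. *On some member of $\mathcal P(p,\alpha)$, $\ \mathbb ER_T\ge c\big(T^{\frac{1+p}{2+p+\alpha}}+TN^{-\frac{1+\alpha}{2+p}}\big)$.*
2. *On some member of $\mathcal P(2,\alpha)$, $\ \mathbb ER_T\ge c\,T/N$.*
3. *If the queries depend only on the instances and on internal randomness, then on some member of $\mathcal P(2,\alpha)$, $\ \mathbb ER_T\ge c\,TN^{-\frac{1+\alpha}{4+\alpha}}$.*

*Proof.* The vectors denoted by $e$ with different subscripts are orthonormal. Steps outside the blocks described below present $e_0$. The constant $c_1>0$ is small enough in terms of $p$ and $\alpha$.

*Part 1.* Set
$$\varepsilon=c_1\max\big(T^{-1/(2+p+\alpha)},N^{-1/(2+p)}\big),\qquad m=\lfloor(2\varepsilon)^{-p}\rfloor-1,\qquad n=\lfloor T\varepsilon^\alpha/m\rfloor .$$
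Then $m\ge\varepsilon^{-p}/8$. For large $T$ we have $n\ge1$, and so $T\varepsilon^\alpha/2\le mn\le T\varepsilon^\alpha$. Block $i\le m$ consists of $n$ copies of $2\varepsilon\sqrt m\,e_i$, and
$$u=\frac{e_0}2+\frac1{2\sqrt m}\sum_{i=1}^m\sigma_ie_i .$$
We have $\|u\|\le1$. The width condition holds because $\omega_k\le2\varepsilon\sqrt m\le(m+1)^{1/2-1/p}$ for $1\le k\le m$, and $\omega_k=0$ for $k>m$. The margin is $\varepsilon$ on the blocks and $\frac12$ elsewhere, so the low noise condition holds too.

The number of queries in the blocks is at most
$$\min(N,T\varepsilon^\alpha)\le c_1^2\,\varepsilon^{-2-p}\le m/(12\varepsilon^2).$$
Lemma 7 gives average regret at least $T\varepsilon^{1+\alpha}/8$.

*Part 2.* If $N>T/2$, this follows from part 1. Otherwise take $2N$ blocks of length $n=\lfloor T/(2N)\rfloor$, where block $j$ presents $(e_0+e_j)/\sqrt2$. Consider the targets $u_0=\frac{\sqrt2}4e_0$ and $u_j=u_0-\frac{\sqrt2}2e_j$ for $j=1,\dots,2N$. Their norms are at most one and all margins are at least $\frac14$. All means are positive, except on block $j$ under $u_j$.

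Couple the runs under $u_0$ and $u_j$ so that they share the sampler's randomness and the labels outside block $j$. Let $W$ be the number of negative predictions under $u_0$. That run has regret at least $W/4$ and leaves at least $N$ blocks unqueried. For each unqueried block $j$, the run under $u_j$ makes the same predictions. Together these runs have regret at least $(Nn-W)/4$.

So the $2N+1$ regrets add up to at least $Nn/4$. One of the targets therefore has expected regret at least $n/12\ge T/(48N)$.

*Part 3.* Set
$$\varepsilon=c_1N^{-1/(4+\alpha)},\qquad G=\lceil\varepsilon^{-\alpha}\rceil,\qquad m=\lfloor1/(5\varepsilon^2)\rfloor,\qquad n=\lfloor T/(Gm)\rfloor .$$
Since $N\le T$, we have $n\ge1$ for large $T$. There are $G$ groups of $m$ blocks. Block $i$ of group $g$ consists of $n$ copies of $(e_0+e_g+e_{g,i})/\sqrt3$.

The law of the queries does not depend on the target. So some fixed group $g$ receives in expectation at most $N/G\le c_1^4\varepsilon^{-4}\le m/(12\varepsilon^2)$ queries. Take
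$$u=\sqrt3\,\Big(\frac{e_0-e_g}4+\varepsilon\sum_{i=1}^m\sigma_ie_{g,i}\Big).$$
Then $\|u\|^2\le3(\frac18+\frac15)<1$. The margin is $\varepsilon$ on the $mn\le T\varepsilon^\alpha$ steps of group $g$, and at least $\frac14$ elsewhere. Lemma 7 gives average regret at least $\varepsilon mn/4\ge T\varepsilon^{1+\alpha}/16$. □

Corollary 1 and Theorem 4 show that the minimax regret with budget $N$ on $\mathcal P(2,\alpha)$ is
$$\tilde\Theta\Big(T^{\frac3{4+\alpha}}+TN^{-\frac{1+\alpha}4}+\frac TN\Big)$$
for every $\alpha\ge0$. For $p<2$ the bounds match whenever $\alpha\le1+p$, since the term $T/N$ is then dominated. They also match for every $\alpha$ when $N=T$.

Part 3 contrasts with the finite-dimensional case. There, Orabona & Cesa-Bianchi (2011) showed that a tuned BBQ attains the same rate per label as DGS, although its queries ignore the labels. On $\mathcal P(2,\alpha)$, with $\alpha>0$ and $N=T^\kappa$ for $0<\kappa<1$, every such sampler is polynomially worse than Algorithm 2.

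## 7. Conclusions

We showed that, under linear noise and against adaptive adversaries, polynomial-time selective sampling need not pay for the determinant of the Gram matrix. Up to logarithmic factors, Kolmogorov widths determine the forecasting error for each bounded kernel, in the range covered by Theorem 3. A single sampler attains the optimal trade-off between regret and labels over all bounded kernels.

Some questions remain open. We did not optimize the logarithmic factors, and the quadratic programs are too large for practical use. For $p<2$ and $\alpha>1+p$ we have not determined the trade-off at all budgets. Indeed, in low dimension with a hard margin, DGS avoids the term $T/N$. Finally, Lemma 4 relies on Euclidean geometry, and we do not know an efficient analogue for regularizers that promote sparsity.
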